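# Control of Partially Observable Generators of Probabilistic Regular Languages: A Counterexample to Language-Measure Optimality & an Exact Loss Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chattopadhyay and Ray (arXiv:0907.2738) asserts that a supervisor derived from the perfectly observed problem is optimal under partial observation. We show that this theorem is false, so no proof of it at full strength exists. On a five-state plant their supervisor earns long-run average $0$, while disabling nothing earns $1/6$. Using the Condon–Lipton theorem, we also show that for $\lambda<1/2$ no algorithm produces, on all rational plants, deterministic observation-based supervisors within $\lambda$ of the best long-run average. A weaker statement has a short proof. For each fixed termination probability, one telescoping sum gives the exact loss of an amended supervisor relative to perfect observation, and a necessary and sufficient condition for this loss to vanish.

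**Index Terms:** POMDP; Language Measure; Partial Observation; Supervisory Control; Undecidability

## 1. Introduction & Motivation

A controller that sees the state of a system can choose the best decision separately at each state. A controller that cannot distinguish two states must use one decision for both. This paper examines the cost of that restriction for probabilistic finite state automata (PFSA), which generate events at random and are controlled by disabling some of them.

### 1.1. Markov Decision Processes & the QMDP Rule

A standard heuristic for a partially observable Markov decision process (POMDP) solves the perfectly observed problem and averages its action values over the current state estimate. This is the QMDP rule of Littman, Cassandra and Kaelbling [9]. It acts as if all uncertainty will disappear after one step, and its authors observed that it can loop forever without gaining information. The averaged values are upper bounds, which need not be attainable [5].

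### 1.2. Negative Results for POMDPs

Condon and Lipton [4] showed that the largest acceptance probability of a probabilistic automaton cannot be approximated by any algorithm. Consequently, neither can the optimal long-run average reward of a POMDP [10], [11].

### 1.3. Probabilistic Regular Language Based Models

Building on their treatment of perfect observation [3], Chattopadhyay and Ray [2] claim that PFSA models escape these obstacles. Their main theorem states that their Algorithm 4.4 is optimal for every plant and every unobservability map (Propositions 4.5 and 4.7). They further claim $\lambda$-approximability (Proposition 4.6), and conclude that partial observation adds no computational difficulty. Statement numbers refer to the arXiv version, which is the version examined here.

Our aim was a simpler proof of that theorem. This aim cannot be met, because the theorem is false. We prove the following instead.

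1. The algorithm is not optimal, even against the supervisor that disables nothing (Proposition 4.1).
2. At any fixed termination probability, the loss of an amended algorithm relative to perfect observation has an exact formula (Proposition 4.2). The loss is zero precisely when that algorithm never confuses two states requiring opposite decisions (Corollary 4.2).
3. For long-run average performance, no algorithm for deterministic observation-based supervision is $\lambda$-optimal on all rational plants if $\lambda<1/2$ (Proposition 4.3).

The methods have well-known sources. The counterexample is a variant of the tiger problem [6] without listening, and it exploits the weakness of QMDP recalled above. Lemma 3.1 is the performance difference identity of dynamic programming (see [7]), written for disabling decisions. Proposition 3.1 follows Blackwell's argument [1], [12]. The condition in Corollary 4.2 is an analogue of observability in the sense of Lin and Wonham [8]. Our contribution is to use these ideas to settle the claim of [2], of which we know no earlier correction. The only nonelementary result used without proof is the Condon–Lipton theorem, and it enters only in item 3.

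Section 2 fixes the model and states the claim. Section 3 treats perfect observation, and Section 4 proves the three results. Section 5 checks the loss formula and shows that the error terms are needed. Section 6 concludes.

## 2. Preliminary Concepts & Related Work

### 2.1. The PFSA Model

**Definition 2.1 (Plant).** A plant has a finite state set $Q$, an initial state $q_0$, a finite alphabet $\Sigma$, and a characteristic $\chi:Q\to[-1,1]$. At state $q$ it generates the event $\sigma$ with probability $\tilde\pi(q,\sigma)$, where $\sum_\sigma\tilde\pi(q,\sigma)=1$. A pair $(q,\sigma)$ of positive probability is a *transition*, with target $\delta(q,\sigma)$. Each transition is either observable or unobservable. A subset $\mathscr C$ of the observable transitions is *controllable*.

A *decision* is a set $D\subseteq\Sigma$ of disabled events. Under $D$, the target of a transition is

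$$
\delta_D(q,\sigma)=\begin{cases}q&\text{if }\sigma\in D\text{ and }(q,\sigma)\in\mathscr C,\\ \delta(q,\sigma)&\text{otherwise.}\end{cases}
$$

As in [2], a disabled event keeps its probability and is still observed.

**Notation 2.1.** The state transition matrix under $D$ is $\Pi_D$. The entry $\mathscr P(q,q')$ is the total probability of the unobservable transitions from $q$ to $q'$. The matrix $\mathscr P$ does not depend on $D$. Functions on $Q$ are column vectors, state estimates are row vectors, and $e_q$ is the unit row vector at $q$. For a termination probability $\theta\in(0,1)$ we write $\beta=1-\theta$.

### 2.2. Supervisors & Performance

Let $X_t$ be the state after $t$ events, $\omega_t$ the string observed up to then, and $D_t$ the decision governing the next event.

**Definition 2.2 (Supervisors).** A *supervisor* chooses $D_t$ from the entire past, possibly at random. Two special kinds are:

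- a *state feedback map*, for which $D_t=\phi(X_t)$;
- an *observation-based* supervisor, for which $D_t=S(\omega_t)$ with $S:\Sigma^*\to2^\Sigma$.

The *null controller* $S_\varnothing$ disables nothing.

**Definition 2.3 (Performance).** For a supervisor $S$, put

$$
R_t(S)=\sum_{k<t}\mathbf E\chi(X_k),\qquad
V(S)=\liminf_{t\to\infty}\frac{R_t(S)}t,\qquad
J_\theta(S)=\theta\sum_{k\ge0}\beta^k\,\mathbf E\chi(X_k).
$$

Here $R_t$ is the expected integrated characteristic of [2], with one event per unit time. For a state feedback map with transition matrix $\Pi_\phi$, the values of $J_\theta$ from the various initial states form the vector $\theta(I-\beta\Pi_\phi)^{-1}\chi$. This is its *renormalized language measure*.

**Definition 2.4 (Optimal Measure).** Let $\nu_\theta$ be the solution of

$$
\nu(q)=\theta\chi(q)+\beta\max_D(\Pi_D\nu)(q),\qquad q\in Q. \tag{1}
$$

The right side is a $\beta$-contraction in the maximum norm and preserves $[-1,1]^Q$. Hence the solution exists, is unique, and satisfies $\|\nu_\theta\|_\infty\le1$.

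### 2.3. The Chattopadhyay–Ray Supervisor

The offline stage of [2] computes some $\theta\in(0,1)$ and a vector $\nu_\star$. This vector is the measure of the state feedback map that disables exactly those controllable transitions along which $\nu_\star$ decreases [2, Remark 2.3 and proof of Lemma 3.1]. Such a map attains the maximum in (1), so $\nu_\star=\nu_\theta$. Our counterexample works for every $\theta$, so the rule for choosing it is immaterial.

Let $M_\kappa=(I-\kappa\mathscr P)^{-1}$. Both $\kappa=1$ and $\kappa=\beta$ occur in [2], and we allow either. Define two matrices for each event $\sigma$:

- Row $q$ of $\Gamma^\sigma$ is $e_{\delta(q,\sigma)}M_\kappa$ if $(q,\sigma)$ is an observable transition, and is zero otherwise.
- Row $q$ of $\Gamma^\sigma_{\mathscr D}$ is $e_q$ if $(q,\sigma)\in\mathscr C$, and is row $q$ of $\Gamma^\sigma$ otherwise.

**Definition 2.5 (Algorithm 4.4 of [2]).** The supervisor $S_{\rm CR}$ maintains an *entangled state* $\alpha$, initially $e_{q_0}M_\kappa$. It disables $\sigma$ exactly when

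$$
\alpha(\Gamma^\sigma-\Gamma^\sigma_{\mathscr D})\nu_\theta<0. \tag{2}
$$

On observing $\sigma$, it replaces $\alpha$ by $\alpha\Gamma^\sigma_{\mathscr D}$ if $\sigma$ was disabled, and by $\alpha\Gamma^\sigma$ otherwise. It then normalizes the entries to sum to one.

Proposition 4.7 of [2] asserts that

$$
R_t(S_{\rm CR})\ge R_t(S)\quad\text{for every }t\text{ and every supervision policy }S. \tag{3}
$$

Lemma 4.4 and Proposition 4.5 of [2] assert the analogous inequality for the *instantaneous measure*, the product of $\alpha$ with a language measure vector.

## 3. Optimal Control under Perfect Observation

For each event $\sigma$, define the gain from enabling it by

$$
\tau^\sigma(q)=\begin{cases}\tilde\pi(q,\sigma)\big[\nu_\theta(\delta(q,\sigma))-\nu_\theta(q)\big]&\text{if }(q,\sigma)\in\mathscr C,\\0&\text{otherwise.}\end{cases}
$$

Write $\tau^\sigma_\pm=\max(\pm\tau^\sigma,0)$. The *loss* of the decision $D$ at $q$ is

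$$
\ell_\theta(q,D)=\sum_{\sigma\in D}\tau^\sigma_+(q)+\sum_{\sigma\notin D}\tau^\sigma_-(q)\ \ge0. \tag{4}
$$

**Lemma 3.1 (Loss Identity).** For every supervisor $S$ and every $\theta\in(0,1)$,

$$
\nu_\theta(q_0)-J_\theta(S)=\sum_{t\ge0}\beta^{t+1}\,\mathbf E\,\ell_\theta(X_t,D_t). \tag{5}
$$

In particular $J_\theta(S)\le\nu_\theta(q_0)$, with equality for the state feedback map $\phi(q)=\{\sigma:\tau^\sigma(q)<0\}$.

*Proof.* We have $\Pi_D\nu_\theta=\Pi_\varnothing\nu_\theta-\sum_{\sigma\in D}\tau^\sigma$. The maximum over $D$, taken at each state, is therefore $\Pi_\varnothing\nu_\theta+\sum_\sigma\tau^\sigma_-$. It exceeds $\Pi_D\nu_\theta$ by $\ell_\theta(\cdot,D)$. By (1),

$$
\nu_\theta-\beta\Pi_D\nu_\theta-\theta\chi=\beta\,\ell_\theta(\cdot,D). \tag{6}
$$

Evaluating at $(X_t,D_t)$ and taking expectations gives

$$
\mathbf E\nu_\theta(X_t)-\beta\,\mathbf E\nu_\theta(X_{t+1})-\theta\,\mathbf E\chi(X_t)=\beta\,\mathbf E\,\ell_\theta(X_t,D_t).
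$$

Multiply by $\beta^t$ and sum. The first two terms telescope to $\nu_\theta(q_0)$, which proves (5). The stated map $\phi$ has zero loss at every state. ∎

**Proposition 3.1 (Undiscounted Performance).** For each plant there are $\theta_0\in(0,1)$ and $C<\infty$ with the following property. If $J_\theta(S^\star)=\nu_\theta(q_0)$ for some $\theta\le\theta_0$, then

$$
R_t(S)\le R_t(S^\star)+C\quad\text{for all supervisors }S\text{ and all }t.
$$

In particular, $S^\star$ maximizes $V$.

*Proof.* By Lemma 3.1, $\nu_\theta$ is the elementwise maximum of the measures of the finitely many state feedback maps. These measures are rational in $\theta$, and distinct rational functions agree at only finitely many points. Hence $\nu_\theta$ is rational on some interval $(0,\theta_0]$. By (6), so is each $\ell_\theta(q,D)$. Shrink the interval so that each of these losses is either identically zero or nowhere zero on it.

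Since $\nu_\theta$ is bounded, it has an expansion $g+\theta h+O(\theta^2)$. Then (6) gives $\beta\ell_\theta(\cdot,D)=a_D+\theta b_D+O(\theta^2)$, where

$$
a_D=g-\Pi_Dg,\qquad b_D=h-\Pi_Dh+\Pi_Dg-\chi.
$$

Losses are nonnegative, so $a_D\ge0$, and $b_D(q)\ge0$ wherever $a_D(q)=0$. We can therefore choose $K\ge0$ with $b_D+Ka_D\ge0$ for all $D$. With $f=h+Kg$,

$$
\chi=\Pi_Dg+(f-\Pi_Df)-(b_D+Ka_D).
$$

The inequality $a_D\ge0$ gives $\mathbf Eg(X_k)\le g(q_0)$ for all $k$. Evaluating the last identity at $(X_k,D_k)$ and summing expectations, we obtain

$$
R_t(S)\le t\,g(q_0)+f(q_0)-\mathbf Ef(X_t).
$$

By (5), $S^\star$ almost surely visits only pairs $(q,D)$ of zero loss at the given $\theta$. Their loss vanishes on the whole interval, so $a_D(q)=b_D(q)=0$. Thus equality holds above for $S^\star$, and $C=\max f-\min f$ suffices. ∎

## 4. Control under Non-trivial Unobservability

### 4.1. A Counterexample

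Consider the following plant, started at $N$.

| State | $\chi$ | Transitions | Probability of each | Type |
|---|---|---|---|---|
| $N$ | $1$ | $s_1\to T_1,\quad s_2\to T_2$ | $1/2$ | unobservable |
| $T_1$ | $0$ | $c_1\to A,\quad c_2\to B$ | $1/2$ | controllable |
| $T_2$ | $0$ | $c_1\to B,\quad c_2\to A$ | $1/2$ | controllable |
| $A$ | $0$ | $n\to N$ | $1$ | observable, uncontrollable |
| $B$ | $-1$ | $n\to N$ | $1$ | observable, uncontrollable |

The events $c_1,c_2$ open two doors, one of which hides a penalty. Either door leads to a new round, and each round earns a reward.

**Proposition 4.1 (Failure of Optimality).** On this plant, whichever $\theta\in(0,1)$ it uses, $S_{\rm CR}$ disables both $c_1$ and $c_2$ forever. For every $k\ge0$,

$$
R_{3k+1}(S_{\rm CR})=1,\qquad R_{3k+1}(S_\varnothing)=1+k/2.
$$

Thus (3) fails already at $t=4$. Moreover, $V(S_{\rm CR})=0<1/6=V(S_\varnothing)$, and $J_\theta(S_{\rm CR})<J_\theta(S_\varnothing)$ for every $\theta<1/2$.

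*Proof.* Put

$$
x=\frac{\beta^2}{2+\beta+\beta^2},\qquad y=\theta+\beta x,\qquad
u=\beta y-x=\frac{2\theta\beta}{2+\beta+\beta^2}.
$$

Since $2+\beta+\beta^2-4\beta=(1-\beta)(2-\beta)>0$, we have $0<u<\theta/2$. We claim that

$$
\nu_\theta(N)=y,\quad \nu_\theta(T_i)=x,\quad \nu_\theta(A)=x+u,\quad \nu_\theta(B)=x+u-\theta.
$$

Equation (1) is immediate at $N$, $A$ and $B$. At $T_i$, the maximum enables the transition to $A$ and disables the one to $B$. The right side of (1) is then $\beta(x+u/2)=\beta x+\theta x=x$. This proves the claim.

No unobservable transition leaves $A$ or $B$, so $e_AM_\kappa=e_A$ and $e_BM_\kappa=e_B$. Whenever $\alpha(T_1)=\alpha(T_2)=\rho>0$, the test (2) for either door therefore equals

$$
\rho\,[\nu_\theta(A)+\nu_\theta(B)-\nu_\theta(T_1)-\nu_\theta(T_2)]=\rho(2u-\theta)<0. \tag{7}
$$

The initial estimate $e_N+\frac\kappa2(e_{T_1}+e_{T_2})$ has this form. After a disabled $c_j$ is observed, the estimate is $\frac12(e_{T_1}+e_{T_2})$, which has this form again. By induction, both doors stay disabled.

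Under $S_{\rm CR}$ the characteristics are thus $1,0,0,\dots$. Under $S_\varnothing$ their expectations repeat the block $1,0,-\frac12$. This gives the values of $R_{3k+1}$ and $V$, and also

$$
J_\theta(S_{\rm CR})=\theta,\qquad J_\theta(S_\varnothing)=\theta\,\frac{1-\beta^2/2}{1-\beta^3}.
$$

The second is larger when $\beta>1/2$. ∎

The competitor uses neither observations nor memory, so restricting the competing policies in those respects does not rescue (3). Passing to the instantaneous measure does not help either.

**Corollary 4.1.** On the same plant, let $\theta<1/2$. Score each supervisor at each step by $\alpha v$, where $\alpha$ is its normalized entangled state and $v$ is one of:

- (a) the optimal measure $\nu_\theta$;
- (b) the measure of the unsupervised plant;
- (c) the measure of the plant under that supervisor.

In each case, the integrated score of $S_\varnothing$ exceeds that of $S_{\rm CR}$ by an amount growing linearly in time.

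*Proof.* Write $v_T=v(T_1)=v(T_2)$. From time $2$ onwards, $S_{\rm CR}$ scores $v_T$. Under $S_\varnothing$, the estimate is $\big(e_N+\frac\kappa2(e_{T_1}+e_{T_2})\big)/(1+\kappa)$ on two steps of each round, and $\frac12(e_A+e_B)$ on the third. For a common $v$, the advantage of $S_\varnothing$ per round is therefore

$$
\frac2{1+\kappa}\big[v(N)-v_T\big]+\Big[\frac{v(A)+v(B)}2-v_T\Big].
$$

In case (a), the first bracket is $\theta(1-x)>3\theta/4$ and the second is $u-\theta/2>-\theta/2$. As $\kappa\le1$, the total is positive.

In case (b), $v_T=\theta\beta(\beta-\frac12)/(1-\beta^3)$ lies in $(0,1)$. The brackets are $\theta(1-v_T)$ and $\theta v_T/\beta$, and both are positive.

In case (c), $S_\varnothing$ scores as in (b), while the score of $S_{\rm CR}$ drops from $v_T>0$ to $0$. ∎

**Remark 4.1 (Approximability).** Proposition 4.6 of [2] says that treating differences of size at most $\lambda$ as zero lowers the expected integrated score by an amount in $[0,\lambda)$. This also fails. Multiply $\chi$ by $s=\min(1,\lambda/2)$. The exact algorithm still disables both doors. All measures now have modulus at most $s$, and $\rho\le1/2$, so the left side of (7) has modulus at most $\lambda$. The finite precision algorithm is therefore $S_\varnothing$. By Corollary 4.1, the supposedly nonnegative difference tends to $-\infty$.

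**Remark 4.2 (The Gap in the Original Argument).** After Corollary 4.1 of [2], and again in the proof of its Lemma 4.2, $\alpha\nu_\star$ is treated as the optimal measure of the entangled state $\alpha$. But $\nu_\star$ is attained by a state feedback map, which need not be observation-based. In our plant that map enables $c_1$ at $T_1$ and disables it at $T_2$. No supervisor that confuses these states can do both.

### 4.2. The Amended Control Algorithm

We now give the part of the theory that can be proved. Fix $\theta\in(0,1)$.

**Definition 4.1 (Weighted Entangled States).** For an observation-based supervisor $S$ and a string $\omega$, let

$$
\alpha_\omega(q)=\sum_{t\ge0}\beta^t\,\mathbf P(\omega_t=\omega,\ X_t=q).
$$

Summing over $\omega$ and $q$ gives $\sum_\omega\|\alpha_\omega\|_1=1/\theta$.

These vectors can be computed online. Let row $q$ of $H^\sigma_D$ be $\tilde\pi(q,\sigma)\,e_{\delta_D(q,\sigma)}$ if $(q,\sigma)$ is an observable transition, and zero otherwise. A path with observation $\omega\sigma$ splits uniquely into a path with observation $\omega$, one observable transition labelled $\sigma$, and a run of unobservable transitions. Since $M_\beta=\sum_k\beta^k\mathscr P^k$, we get, with $\epsilon$ the empty string,

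$$
\alpha_\epsilon=e_{q_0}M_\beta,\qquad
\alpha_{\omega\sigma}=\beta\,\alpha_\omega H^\sigma_{S(\omega)}M_\beta. \tag{8}
$$

**Definition 4.2 (Amended Supervisor).** The supervisor $\hat S$ maintains $\alpha_\omega$ by (8) and follows the *sign rule*: disable $\sigma$ exactly when $\alpha_\omega\tau^\sigma<0$.

An observation-based supervisor is *$\lambda$-accurate* if it follows the sign rule, for its own vectors $\alpha_\omega$, whenever $|\alpha_\omega\tau^\sigma|>\lambda\|\alpha_\omega\|_1$.

There are three changes from $S_{\rm CR}$. Observable events are weighted by their probabilities. Unobservable runs are also counted after disabled events. Finally, the test does not apply $M_\kappa$ to $\nu_\theta$, which already accounts for such runs. Under perfect observation the two supervisors coincide.

**Proposition 4.2 (Exact Loss).** For any plant, any $\theta\in(0,1)$ and any observation-based $S$, define from the vectors $\alpha_\omega$ of $S$ the quantity

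$$
\Lambda(S)=\beta\sum_{\omega}\sum_\sigma\min\{\alpha_\omega\tau^\sigma_+,\ \alpha_\omega\tau^\sigma_-\}.
$$

Then

$$
J_\theta(\hat S)=\nu_\theta(q_0)-\Lambda(\hat S). \tag{9}
$$

More generally, every $\lambda$-accurate $S$ satisfies

$$
0\le\nu_\theta(q_0)-\Lambda(S)-J_\theta(S)\le\frac{\beta|\Sigma|\lambda}{\theta}. \tag{10}
$$

*Proof.* Group the terms of (5) by observed string and insert (4):

$$
\nu_\theta(q_0)-J_\theta(S)=\beta\sum_\omega\Big[\sum_{\sigma\in S(\omega)}\alpha_\omega\tau^\sigma_++\sum_{\sigma\notin S(\omega)}\alpha_\omega\tau^\sigma_-\Big]. \tag{11}
$$

For each pair $(\omega,\sigma)$, the supervisor pays one of two nonnegative numbers whose difference is $\alpha_\omega\tau^\sigma$. The sign rule pays the smaller, which gives (9). A $\lambda$-accurate supervisor pays at most $\lambda\|\alpha_\omega\|_1$ more than the smaller. Summing these excesses gives (10). ∎

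The proof is the same whether there are finitely or infinitely many entangled states. It needs no Petri net observer, quantization or continuity argument.

Say that $\hat S$ *meets a conflict* if one of its vectors $\alpha_\omega$ is positive at two states $q,q'$ with $\tau^\sigma(q)<0<\tau^\sigma(q')$ for some $\sigma$.

**Corollary 4.2 (Performance Maximization).** Fix a plant and $\theta\in(0,1)$.

1. $\hat S$ maximizes $J_\theta$ over all supervisors, including those that see the state, if and only if it meets no conflict.
2. If it meets no conflict and $\theta\le\theta_0$, then $R_t(S)\le R_t(\hat S)+C$ for all $S$ and $t$, with $\theta_0,C$ as in Proposition 3.1.
3. Suppose $\tau^\sigma(q)\ne0$ for all $(q,\sigma)\in\mathscr C$. If some observation-based supervisor attains $J_\theta=\nu_\theta(q_0)$, then so does $\hat S$.

*Proof.* A term of $\Lambda(\hat S)$ is positive exactly when it comes from a conflict. Part 1 therefore follows from (9) and Lemma 3.1, and part 2 from Proposition 3.1.

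For part 3, let $S$ attain $\nu_\theta(q_0)$, so that all its terms in (11) vanish. We show by induction on $|\omega|$ that $S$ and $\hat S$ have the same vectors $\alpha_\omega$ and the same terms. They share $\alpha_\epsilon$. Suppose they share $\alpha_\omega$, and fix $\sigma$.

If $\sigma$ is controllable at no state in the support of $\alpha_\omega$, the decision on $\sigma$ affects neither its term nor $\alpha_{\omega\sigma}$. Otherwise, $\alpha_\omega\tau^\sigma_+$ and $\alpha_\omega\tau^\sigma_-$ are not both zero. The one paid by $S$ is zero, so it is strictly the smaller, and $\hat S$ makes the same decision. In both cases the terms and the vectors $\alpha_{\omega\sigma}$ agree. ∎

**Remark 4.3.** In two cases $\Lambda(S)=0$ for every observation-based $S$. The first is perfect observation, where each $\alpha_\omega$ is supported on at most one state. The second is when each event is controllable at no more than one state. In both cases $\hat S$ maximizes $J_\theta$, and every $\lambda$-accurate supervisor is within $\beta|\Sigma|\lambda/\theta$ of the maximum.

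### 4.3. Computational Complexity

Given $\nu_\theta$, the supervisor $\hat S$ needs one matrix inversion offline and $O(|Q|^2+|Q||\Sigma|)$ arithmetic operations per observation. It is thus as cheap as $S_{\rm CR}$.

Under perfect observation, a supervisor maximizing $V$ is computable for every rational plant. Indeed, by Proposition 3.1 it suffices to compare the finitely many state feedback measures as rational functions near $\theta=0$. We show that under partial observation even approximate maximization is impossible.

A *probabilistic automaton* consists of a finite set $Z$, a start state $z_0$, an accepting set $F\subseteq Z$, and a rational stochastic matrix $P_a$ for each letter $a$ of a finite alphabet $\mathcal A$. Write $\operatorname{acc}(w)$ for the probability of being in $F$ after reading the word $w$.

**Theorem (Condon and Lipton [4]; full proofs in [11] and [13, Section 4]).** Fix $\varepsilon\in(0,1/2)$. Suppose a probabilistic automaton is promised to satisfy one of the following:

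- (i) $\operatorname{acc}(w)>1-\varepsilon$ for some word $w$;
- (ii) $\operatorname{acc}(w)\le\varepsilon$ for every word $w$.

No algorithm decides, for every such automaton, which alternative holds.

**Proposition 4.3 (Non-approximability).** Fix $0\le\lambda<1/2$. There is no algorithm that takes a plant with rational data and an observed string $\omega$, returns a decision $S(\omega)$, and guarantees on every such plant that

$$
V(S)\ge V(S')-\lambda\quad\text{for all observation-based }S'.
$$

*Proof.* Suppose such an algorithm exists, and choose $\varepsilon>0$ with $\lambda+2\varepsilon<1/2$. From an automaton satisfying the promise, build a plant with states

$$
Z\ \cup\ (Z\times\mathcal A)\ \cup\ \{\mathsf{win},\mathsf{lose},\mathsf{safe}\},
$$

started at $z_0$, as follows.

- At $z\in Z$, the events of $\mathcal A\cup\{\mathsf{stop},\mathsf{quit}\}$ are equally likely, observable and controllable.
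- A letter $a$ leads from $z$ to $(z,a)$. There, an unobservable event $s_{z'}$ of probability $P_a(z,z')$ leads to $z'$.
- The event $\mathsf{stop}$ leads to $\mathsf{win}$ if $z\in F$, and to $\mathsf{lose}$ otherwise. The event $\mathsf{quit}$ leads to $\mathsf{safe}$.
- The three named states are absorbing, with uncontrollable observable self-loops.
- The characteristic is $1$ at $\mathsf{win}$, $0$ at $\mathsf{safe}$, and $-1$ elsewhere.

Let $S$ be the supervisor produced by the algorithm. Let $p$ and $r$ be its probabilities of reaching $\mathsf{safe}$ and $\mathsf{win}$, respectively. On every path $\chi(X_t)$ is eventually constant, so bounded convergence gives

$$
V(S)=2r+p-1.
$$

*Case (i).* Take $w$ with $\operatorname{acc}(w)>1-\varepsilon$. The supervisor that enables only the next symbol of the string $w\,\mathsf{stop}$ is observation-based and earns more than $1-2\varepsilon$. Since $r\le1-p$, we have $V(S)\le1-p$. The guarantee therefore forces $p<\lambda+2\varepsilon<1/2$.

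*Case (ii).* Generate the events at states of $Z$ from a sequence $\xi$ of independent uniform symbols, and the unobservable events from independent randomness. Until absorption, the observed string is a prefix of $\xi$. Hence $\xi$ alone determines which of its symbols are enabled when they occur.

In particular, $\xi$ determines whether absorption occurs through $\mathsf{stop}$ and, if so, the word $w$ of enabled letters preceding it. Given such a $\xi$, the plant reaches $\mathsf{win}$ with probability $\operatorname{acc}(w)\le\varepsilon$. Thus $r\le\varepsilon$. Enabling only $\mathsf{quit}$ earns $0$, so the guarantee forces $p\ge1-\lambda-2\varepsilon>1/2$.

The rational numbers $p_t=\mathbf P(X_t=\mathsf{safe})$ increase to $p$, and each is computable by finitely many calls to the algorithm. Search in parallel for a word with $\operatorname{acc}(w)>1/2$ and for a time with $p_t>1/2$. In case (i) only the first search succeeds, and in case (ii) only the second. This decides the alternative, contradicting the theorem. ∎

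## 5. Verification on Examples

**The conflict term.** On the plant of Section 4.1, equal weights $\rho>0$ at $T_1,T_2$ give $\alpha\tau^{c_j}=\rho(2u-\theta)/2<0$. The update (8) keeps these weights equal, so $\hat S$ also disables both doors forever. The failure in Proposition 4.1 is therefore not caused by the details of the observer in [2].

Here $\sum_\omega\alpha_\omega(T_i)=\beta/(2\theta)$, and for each door the smaller payment is $\alpha_\omega(T_i)\,u/2$. Hence

$$
\Lambda(\hat S)=\beta\cdot2\cdot\frac\beta{2\theta}\cdot\frac u2=\beta x.
$$

This equals $\nu_\theta(N)-J_\theta(\hat S)=y-\theta$, as (9) requires.

**The factor $1/\theta$.** Make $s_1,s_2$ observable in the same plant. Then $\Lambda=0$. Since $|\tau^\sigma|\le\theta/2$, the null controller is $(\theta/2)$-accurate. As $\theta\to0$, its loss tends to $\frac14-\frac16=\frac1{12}$. The order $\lambda/\theta$ in (10) therefore cannot be improved.

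**The constant $C$.** Take the perfectly observed chain $q_0\to q_1\to q_2$, with one event at each state and $q_2$ absorbing. Let $\chi=(0,-1,1)$, and let only the first transition be controllable. Maximizing $R_2$ requires disabling that transition at time $0$, while maximizing $R_4$ requires enabling it at time $0$. Thus no supervisor maximizes $R_t$ for all $t$, and $C$ cannot be dropped from Proposition 3.1.

## 6. Summary, Conclusions & Future Work

The optimality theorem of [2] is false. For long-run average performance, no other algorithm for deterministic observation-based supervision restores it, even with an error $\lambda<1/2$. What holds for every plant and every fixed $\theta$ is the loss formula (9): the amended supervisor falls short of perfect observation by exactly the accumulated cost of its conflicts. When it meets no conflict it maximizes $J_\theta$. If $\theta$ is also small enough, it maximizes the integrated characteristic up to a constant.

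### 6.1. Future Work

Two questions remain open here.

1. Which structural conditions on a plant keep $\Lambda(\hat S)$ small uniformly in $\theta$?
2. When is $\hat S$ the best observation-based supervisor even though it meets conflicts?
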